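# Unbiased Policy Gradient Needs the States to Exploit Fast Mixing

Claude

*Autonomous unpublished manuscript*

## Abstract

Random horizons make policy gradient (PG) estimators unbiased. The unbiased policy gradient (UPG) family of Yuan et al. records the scores and rewards of a trajectory and discards its states. We determine what this discarding costs. Let $h=1/(1-\gamma)$, and consider problems with $S$ states and mixing time $\tau\le h$. The sample complexity of UPG is governed by the product of the second moment of the estimator and its expected number of transitions, for which the known bound is $\mathcal O(h^4)$. Without the states, we show that the best product achievable by an unbiased estimator is $\Theta(\tau h^3)$, even for four states and adaptive horizons. With the states, it is $\Theta(\tau h^2\min\{h,\tau\log S\})$. The latter is attained by a new algorithm, *pooled UPG*, which averages eligibility traces across trajectories that meet. It uses ordinary rollouts, is exactly unbiased, and takes $\mathcal O(\tau\log S)$ transitions in expectation for every discount factor. We also show that the factor $\log S$ persists in the variance for budgets up to $\tau S^{1-c}$ and disappears beyond $\tau S^{1+c}$, for every $c\in(0,1)$.

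## 1 Introduction

A discounted return involves infinitely many rewards, while a PG estimator sees finitely many. Zhang et al. [22] and Yuan et al. [20] remove the resulting bias by drawing the horizon from a geometric distribution. The UPG template [20, Algorithm 1] stores the score and the reward at each step, and leaves open how to combine them. Its members UGPOMDP, Q-PGT and their $\alpha$-variants are compared through the product $\nu\,\mathbb E[H]$ of second moment and expected horizon. The best order obtained there is $(1-\gamma)^{-4}$.

All these estimators run for about $1/(1-\gamma)$ steps or more, even if the environment forgets each action almost at once. A biased estimator can exploit this forgetting by ignoring distant rewards [1]. An unbiased one must account for them, however small their effect. This raises the following question. *Can a better choice of horizon or of formula make UPG adapt to fast mixing, or was the necessary information discarded with the states?*

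### 1.1 Outline and Contributions

§2 defines the estimators under comparison. In §3 we construct paired UGPOMDP, which ignores the states, and pooled UPG, which tests them for equality. In §4.1 we prove that each is optimal in its class. The orders are as follows.

| Unbiased estimator | Uses states | Expected transitions | Second moment | Product is optimal |
|---|---|---|---|---|
| UGPOMDP [20] | no | $h$ | $h^3$ | when $\tau\asymp h$ |
| Paired UGPOMDP | no | $h$ | $\tau h^2$ | among those ignoring states |
| Pooled UPG | yes | $\min\{h,\tau\log S\}$ | $\tau h^2$ | among all unbiased estimators |

We also show that, without the states, no horizon tail lighter than $\gamma^{2t}$ is possible. In §4.2 we improve the $\mathcal O(h^6\epsilon^{-4})$ sample complexity of [20] to $\mathcal O(h^4\tau^2\log S\,\epsilon^{-4})$ for mixing problems. Limitations and earlier work are discussed in Appendices A and B.

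## 2 Preliminaries

### 2.1 Markov decision process (MDP)

An *instance* is an MDP with initial distribution $\rho$ and discount factor $\gamma$, together with a policy $\pi^\theta$ at a fixed parameter $\theta$. Write $r_t=r(s_t,a_t)$ and $\psi_t=\nabla\log\pi^\theta(a_t\mid s_t)$. The expected discounted return $J$ has gradient

$$\nabla J=\sum_{t\ge0}\gamma^t\,\mathbb E\Big[r_t\sum_{t'\le t}\psi_{t'}\Big].\tag{1}$$

Let $\mathcal M(S,\tau)$ be the class of instances with at most $S$ states and any action space such that:

- $|r_t|\le1$, $\mathbb E[\psi_t\mid s_t]=0$ and $\mathbb E[\|\psi_t\|^2\mid s_t]\le1$;
- the state kernel $P$ of $\pi^\theta$ has a stationary law $\mu$ with $\max_s\|P^\tau(s,\cdot)-\mu\|_{\rm TV}\le1/4$.

The first condition is the score assumption of [20], normalized to $G=r_{\max}=1$. The second implies $\|P^{\ell\tau}(s,\cdot)-\mu\|_{\rm TV}\le2^{-\ell}$ [12, §4.5]. Throughout, $S\ge4$ and $6\le\tau\le h=1/(1-\gamma)$.

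### 2.2 Policy gradient estimators

An *estimator* samples trajectories of $\pi^\theta$ from $\rho$, one after another. At each step it continues, restarts or stops, based on its observations and on private randomness. It then outputs $\widehat G$. It knows the policy, $\gamma$, $S$ and $\tau$, but not the transition model. Its *cost* $N$ is its total number of transitions.

The estimator is *unbiased* if $\mathbb E\widehat G=\nabla J$ on all of $\mathcal M(S,\tau)$. It is *state-blind* if it observes only actions, scores and rewards. Every member of $\alpha$-UPG is state-blind, at any batch size. We write $\operatorname{Var}X=\mathbb E\|X-\mathbb EX\|^2$.

For a random vector $X$ and a rate $p>0$, define its *replication* $[X]_p$ as follows. If $p\ge1$, it is the average of $\lfloor p\rfloor$ independent copies. If $p<1$, it is $X/p$ with probability $p$, and otherwise it is $0$ and nothing is sampled. Replication preserves the mean and multiplies the expected cost by at most $p$. Moreover,

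$$\operatorname{Var}[X]_p\le\frac{2\operatorname{Var}X}{p}\quad(p\ge1),\qquad \mathbb E\|[X]_p\|^2=\frac{\mathbb E\|X\|^2}{p}\quad(p<1).\tag{2}$$

## 3 Unbiased Policy Gradient Estimators under Mixing

Fix $\zeta\in(0,1/4]$, with $\zeta=1/4$ unless stated otherwise. Constants $C$ depend only on $\zeta$. Set

$$\delta=\frac{\zeta}{44},\quad b=\tau\Big\lceil\log_2\frac1\delta\Big\rceil,\quad m=\Big\lceil\frac S\delta\Big\rceil,\quad\beta=\gamma^b,\quad\bar h=\frac1{1-\beta}\le1+\frac hb\le\frac{2h}\tau .$$

Cut each trajectory into *blocks* of $b$ steps. The score and reward of block $j$ are

$$\Psi_j=b^{-1/2}\sum_{t<b}\psi_{jb+t},\qquad R_j=b^{-1}\sum_{t<b}\gamma^tr_{jb+t}.$$

Then $|R_j|\le1$. Given the past, $\Psi_j$ has mean zero and second moment at most one. Put $g_{j,k}=\mathbb E[\Psi_jR_{j+k}]$ and $d_{j,k}=g_{j,k}-g_{j-1,k}$, with $g_{-1,k}=0$. Scores are uncorrelated with earlier rewards, so (1) becomes

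$$\nabla J=b^{3/2}\sum_{j,k\ge0}\beta^{j+k}g_{j,k}=b^{3/2}\sum_{j,k\ge0}\bar h\,\beta^{j+k}d_{j,k}.\tag{3}$$

### 3.1 Paired UGPOMDP

Let $R'_u$ be the block rewards of a second, independent trajectory. We use them as a baseline.

**Lemma 1.** *For a fixed integer $H$ and fixed coefficients $|c_{j,u}|\le1$,*

$$\mathbb E\Big\|\sum_{0\le j\le u<H}c_{j,u}\Psi_j(R_u-R'_u)\Big\|^2\le400H^2 .$$

*Paired UGPOMDP* draws $H-1\sim\mathrm{Geom}(1-\beta)$, so that $\Pr(H>u)=\beta^u$, and outputs

$$\widehat G^{\rm pair}=b^{3/2}\sum_{0\le j\le u<H}\Psi_j(R_u-R'_u).\tag{4}$$

### 3.2 Pooled UPG

Consider a population of trajectories, each carrying a scalar or vector weight. A *pooling round* runs every trajectory for one block. It then replaces each weight by the average weight of the trajectories that are now in the same state. Weights of opposite signs cancel in this way.

**Lemma 2.** *Take at least $m$ trajectories in arbitrary states, with weights $f_i$ summing to zero. One pooling round multiplies $\sum_i\|f_i\|^2$ by at most $\zeta/2$ in expectation.*

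Algorithm 1 uses this cancellation twice: first to forget the initial distribution, and then to forget a score.

> **Algorithm 1: Pooled estimate of $d_{j,k}$**
>
> 1. Start $m$ trajectories with weight $1$. If $j\ge1$, run them for one block, start $m$ more with weight $-1$, and perform $j-1$ pooling rounds.
> 2. Run every trajectory for one block and multiply its weight by the score $\Psi$ of that block.
> 3. If $k\ge1$, start $m$ more trajectories, each with weight $-\frac1m$ times the sum of the current weights. Perform $k-1$ pooling rounds, then run one more block.
>
> **Output:** $Z_{j,k}=\frac1m\sum_i(\text{weight of }i)\times(\text{reward }R\text{ of the last block of }i)$.

All lengths are fixed in advance, so the trajectories can be sampled one after another.

**Lemma 3.** *Algorithm 1 uses at most $3m(j+k+1)b$ transitions, and*

$$\mathbb EZ_{j,k}=d_{j,k},\qquad\mathbb E\|Z_{j,k}\|^2\le C\zeta^{j+k},\qquad\operatorname{Var}Z_{j,k}\le C\zeta^{j+k}/m.$$

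Algorithm 1 needs order $S$ trajectories. We therefore call it rarely, to correct a cheap truncated estimator. Let $M=\lceil2\log_2m\rceil$. Set $w_j=\beta^j$ for $j<M$, $w_j=\beta^j/(1-\beta^M)$ for $M\le j<2M$, and $w_j=0$ otherwise. Define

$$T_M=\sum_{j<2M}\sum_{k<M}w_j\beta^k\Psi_j(R_{j+k}-R'_{j+k}),\qquad e_{j,k}=\beta^k\Big(\bar h\beta^j-\mathbf 1_{k<M}\sum_{i\ge j}w_i\Big).$$

If $M>\bar h$, *pooled UPG* outputs (4). Otherwise it outputs

$$\widehat G^{\rm pool}=b^{3/2}\Big(T_M+\sum_{j+k\ge M}e_{j,k}\,[Z_{j,k}]_{2^{-(j+k)}}\Big),\tag{5}$$

with all terms independent. The law of the horizons in (5) does not involve $\gamma$. For a large budget $n$, we use instead

$$\widehat G^{\rm batch}=b^{3/2}\sum_{j,k\ge0}\bar h\beta^{j+k}\,[Z_{j,k}]_{p2^{-(j+k)}},\qquad p=\frac n{36mb}.\tag{6}$$

**Theorem 4.** *The three estimators are unbiased and satisfy the following on $\mathcal M(S,\tau)$.*

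1. *Paired UGPOMDP is state-blind, with $\mathbb EN=\mathcal O(h)$ and $\mathbb E\|\widehat G\|^2=\mathcal O(\tau h^2)$.*
2. *Pooled UPG has $\mathbb EN=\mathcal O(\min\{h,\tau\log S\})$ and $\mathbb E\|\widehat G\|^2=\mathcal O(\tau h^2)$.*
3. *Let $c\in(0,1)$, $\zeta=2^{-2-1/c}$ and $n\ge\tau S^{1+c}$. Then (6) has $\mathbb EN\le n$ and variance $\mathcal O_c(\tau^2h^2/n)$.*

The proofs are in Appendix C.

## 4 Sample Complexity Analysis

### 4.1 Lower bounds for all unbiased estimators

In the next two theorems, the estimator is unbiased and satisfies $\mathbb EN\le n$ and $\operatorname{Var}\widehat G\le v$ on $\mathcal M(S,\tau)$, with $n$ and $v$ finite. The proofs are in Appendix D.

**Theorem 5 (Without the states).** *If the estimator is state-blind, then*

$$v\ge\frac{\tau h^3}{30\,n}.$$

*Moreover, on some four-state instance, the lengths $H_1,H_2,\dots$ of its trajectories satisfy*

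$$\mathbb E\sum_i(H_i-t)_+\ge h^2\gamma^{2t+2}/v\qquad\text{for all integers }t\ge1.\tag{7}$$

Both bounds hold at an instance where actions do not affect rewards. Arbitrarily close to it are instances where a hidden bit remembers an action for a short geometric time. A state-blind estimator must be unbiased for all these memory rates at once. This forces it to credit every lag with its full discounted weight.

*Remark 1.* The exponent $2t$ in (7) is sharp. The formula of $\alpha$-UGPOMDP also makes sense for $-1<\alpha<0$, with horizon tail $\gamma^{(1-\alpha)t}$. Its terms have $L^2$ norms at most $\gamma^{(1+\alpha)t/2}\sqrt{t+1}$, which are summable. It therefore remains unbiased with finite variance.

**Theorem 6 (With the states).** *Every such estimator satisfies $v\ge\tau^2h^2/(600n)$. If $n\le\tau S^{1-c}$ for some $c\in(0,1)$, then*

$$v=\Omega_c\big(\tau h^2\min\{h,\tau\log S\}/n\big).$$

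Taking $\tau=\lfloor h\rfloor$ shows that the order $h^4$ of [20] cannot be improved without further assumptions. In general, we obtain the following.

**Corollary 7.** *Let $\mathcal W$ be the infimum of $(\sup\mathbb E\|\widehat G\|^2)(\sup\mathbb EN)$ over unbiased estimators, with suprema over $\mathcal M(S,\tau)$. Let $\mathcal V(n)$ be the infimum of $\sup\operatorname{Var}\widehat G$ over those with $\sup\mathbb EN\le n$. Define $\mathcal W_{\rm blind}$ and $\mathcal V_{\rm blind}$ by restricting to state-blind estimators. Then*

$$\mathcal W_{\rm blind}\asymp n\mathcal V_{\rm blind}(n)\asymp\tau h^3\quad\text{for all }n>0,\qquad\mathcal W\asymp\tau h^2\min\{h,\tau\log S\}.$$

*For each $c\in(0,1)$, with constants depending only on $c$,*

$$n\mathcal V(n)\asymp\begin{cases}\tau h^2\min\{h,\tau\log S\}&\text{if }n\le\tau S^{1-c},\\ \tau^2h^2&\text{if }n\ge\tau S^{1+c}.\end{cases}$$

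*Remark 2.* The polynomial gap is caused by exact unbiasedness. The truncated estimator $b^{3/2}T_M$ is state-blind, and its squared bias is $\mathcal O(\tau h^22^{-M})$ by Lemma 3. If $M=\lceil\log_2(2+n/\tau)\rceil\le\bar h$, replicating it gives mean squared error $\mathcal O(\tau^2h^2M/n)$. When $\tau M\ll h$, this is below the worst-case variance of every unbiased state-blind estimator.

### 4.2 Sample complexity of pooled UPG

**Corollary 8.** *Suppose that the instance lies in $\mathcal M(S,\tau)$ for every $\theta$ and that $J$ is $L$-smooth. Let $\Delta_0=J^\star-J(\theta^{(0)})$, and let $\nu=\mathcal O(\tau h^2)$ be the second-moment bound of Theorem 4. Run gradient ascent with pooled UPG and stepsize $\epsilon^2/(L\nu)$ for $\lceil2L\nu\Delta_0\epsilon^{-4}\rceil$ iterations. A uniformly chosen iterate then has $\mathbb E\|\nabla J\|^2\le\epsilon^2$. The expected number of transitions is*

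$$\mathcal O\big((1+L\Delta_0\tau h^2\epsilon^{-4})\min\{h,\tau\log S\}\big).$$

For expected Lipschitz and smooth (E-LS) policies, $L=\mathcal O(h^2)$ [20, Lemma 3]. Suppressing $\Delta_0$ as in [20], we get $\mathcal O(h^4\tau^2\log S\,\epsilon^{-4})$, against $\mathcal O(h^6\epsilon^{-4})$ for UGPOMDP.

## 5 Conclusions

No tuning of the horizon lets a state-blind unbiased estimator do better than order $\tau h^3$. Recognizing equal states replaces one factor $h$ by $\min\{h,\tau\log S\}$, and this is optimal. It remains to determine the variance for budgets close to $\tau S$, and to find what structure could replace state equality in continuous spaces.

## A Limitations

- Corollary 7 determines $\mathcal W$ for all parameters considered. For $n=\tau S^{1+o(1)}$, it determines $\mathcal V(n)$ only up to a factor $\log S$.
- The lower bounds are worst-case over policies and concern on-policy rollouts from $\rho$. Tabular softmax scores reveal the state, so Theorem 5 says nothing about that particular policy class.
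- The hard policies have scores of size about $\sqrt\tau$ with probability about $1/\tau$. The E-LS assumption allows this.
- Our estimators take $\tau$ and $S$ as inputs. Pooled UPG occasionally samples order $S$ trajectories, its constants are large, and we report no experiments.

## B Related Work

**Comparison with random-horizon estimators.** The bound $\nu\,\mathbb E[H]\le3h^4$ is from [20], and the recent analysis [3] uses the same orders. Horizon laws and schedules are optimized in [4, 14] for estimators of a given form. Our lower bounds allow any formula and any stopping rule. Variance-reduced methods [3, 13] improve the dependence on $\epsilon$ by sharing information between iterates, whereas we study estimation at one policy.

**Comparison with estimators that exploit mixing.** The bias–variance trade-off in Remark 2 is classical [1, 8]. The closest unbiased methods concern the average reward. Zahavy et al. [21] use a generative model and coupling from the past, with cost bounds linear in $S\tau$. Wang and Rhee [18] use a coupled kernel and transition densities. Pooled UPG needs only rollouts, and its expected cost is logarithmic in $S$.

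**Comparison with earlier lower bounds.** Cramér–Rao and efficiency bounds for PG appear in [7, 9], and a price of unbiasedness for off-policy evaluation appears in [5]. To our knowledge, the separation in Corollary 7 and its dependence on $S$ and $n$ are new.

**Borrowed ideas.** Randomized correction of a telescoping series follows [6, 16], and the baseline from an independent sample follows [11]. Averaging traces by state appears in [15, 17], and cancellation of signed particles in [2]. Theorem 5 uses a sequential Cramér–Rao argument [19]. Random relabeling of states is a standard device in distribution testing.

## C Proofs of Section 3

Let $Q=P^b$ and $\bar R(s)=\mathbb E[R_0\mid s_0=s]$. Each row of $Q$ is within $\delta$ of $\mu$ in total variation. Writing $\operatorname{osc}f=\max_{s,s'}\|f(s)-f(s')\|$, we thus have

$$\operatorname{osc}(Qf)\le2\delta\operatorname{osc}f.\tag{8}$$

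### C.1 Proof of Lemma 1

Let $\mathcal F_l$ contain the first $l$ blocks of both trajectories and the states reached. Put $Y_u=R_u-R'_u$. By (8), $|\mathbb E[Y_u\mid\mathcal F_l]|\le2^{1-(u-l)}$ for $l\le u+1$. For $j\le u$, write

$$Y_u=\mathbb E[Y_u\mid\mathcal F_{j+1}]+\sum_{l=j+1}^uD_{l,u},\qquad D_{l,u}=\mathbb E[Y_u\mid\mathcal F_{l+1}]-\mathbb E[Y_u\mid\mathcal F_l],$$

so that $|D_{l,u}|\le6\cdot2^{-(u-l)}$.

The first terms multiply each $\Psi_j$ by a factor of modulus at most $8$. They contribute at most $8H$ to the $L^2$ norm. The remaining terms with $u-l=i$ sum to

$$\sum_l\Big(\sum_{j<l}c_{j,l+i}\Psi_j\Big)D_{l,l+i}.$$

These are at most $H$ martingale differences, each with second moment at most $36H4^{-i}$. Their sum has $L^2$ norm at most $6H2^{-i}$. Summing over $i$ gives a total of at most $20H$. □

### C.2 Proof of Lemma 2

Let there be $p\ge m$ trajectories, and normalize $\|f\|^2=\sum_i\|f_i\|^2=1$. Independently over $i$, couple the new state $x_i$ with $x_i^*\sim\mu$ so that $\Pr(x_i\ne x_i^*)\le\delta$. Call $i$ *matched* if $x_i=x_i^*$. Averaging over equal values of $x$, or of $x^*$, is an orthogonal projection, denoted $\Pi$ or $\Pi^*$. Let $n_s$ and $n_s^*$ be the corresponding class sizes.

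The matrix $\mathbb E\Pi^*$ is invariant under permutations, fixes constants, and has trace at most $S$. On zero-sum vectors it is therefore a scalar at most $(S-1)/(p-1)\le\delta$. Hence $\mathbb E\|\Pi^*f\|^2\le\delta$. Let $f'$ be the restriction of $f$ to matched indices. Then $\mathbb E\|f-f'\|^2\le\delta$, so $\mathbb E\|\Pi^*f'\|^2\le4\delta$.

Let $F_s$ be the sum of $f_i$ over matched $i$ with $x_i=s$. Then

$$\|\Pi f'\|^2=\sum_s\|F_s\|^2/n_s,\qquad\|\Pi^*f'\|^2=\sum_s\|F_s\|^2/n_s^*.$$

Call $s$ *spoiled* if more than half of the indices with $x_i^*=s$ are unmatched. Unspoiled states have $n_s\ge n_s^*/2$. Applying Cauchy–Schwarz to the spoiled ones gives

$$\|\Pi f'\|^2\le2\|\Pi^*f'\|^2+\sum_i\|f_i\|^2\,\mathbf 1\{i\text{ matched},\ x_i^*\text{ spoiled}\}.$$

The last event implies $X_i>1/2$, where

$$X_i=\sum_{l\ne i}\mathbf 1\{l\text{ unmatched}\}\,\frac{\mathbf 1\{x_i^*=x_l^*\}}{n^*_{x_l^*}}.$$

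Given $(x_l,x_l^*)$, the fractions indexed by $i\ne l$ are exchangeable and sum to at most one. Each thus has conditional mean at most $1/(p-1)$. It follows that $\mathbb EX_i\le\delta$, and the event has probability at most $2\delta$. Therefore $\mathbb E\|\Pi f'\|^2\le10\delta$, and $\mathbb E\|\Pi f\|^2\le20\delta+2\delta=\zeta/2$. □

### C.3 Proof of Lemma 3

There are at most $3m$ trajectories of at most $j+k+1$ blocks, which gives the cost.

**Mean.** Put $u_k(s)=\mathbb E[\Psi_0R_k\mid s_0=s]$, so that $g_{j,k}=\rho Q^ju_k$. For $k\ge1$, let $\phi_k=Q^{k-1}\bar R$. Since $\Psi_0$ is centered,

$$u_k(s)=\mathbb E\big[\Psi_0\,(\phi_k(s_b)-\rho\phi_k)\mid s_0=s\big].$$

By (8), $\sup\|u_k\|\le C(2\delta)^k$ and $\operatorname{osc}(Q^iu_k)\le C(2\delta)^{i+k}$. In particular, $\|d_{j,k}\|\le C(2\delta)^{j+k}$.

Let $\sigma$ be the measure that puts $1/m$ times each weight on the current state of its trajectory. Averaging weights leaves $\sigma$ unchanged. Running a block with fixed weights replaces $\sigma$ by $\sigma Q$ in conditional mean. Working backwards, the conditional mean of $Z_{j,k}$ is:

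- $\sigma Q^i\bar R$ in Line 3, once the new trajectories have started and $i$ pooling rounds remain;
- $\sigma(\phi_k-\rho\phi_k)$ just after Line 2, if $k\ge1$;
- $\sigma Q^iu_k$ in Line 1, once all its trajectories have started and $i$ pooling rounds remain.

Thus $\mathbb EZ_{j,k}$ equals $(\rho Q-\rho)Q^{j-1}u_k$ for $j\ge1$, and $\rho u_k$ for $j=0$. In both cases this is $d_{j,k}$.

**Variance.** There are at most $j+k+4$ sampling stages, each drawing initial states or running one block. Consider a stage after which $t$ blocks remain. By the formulas above, the conditional mean changes by $\frac1m\sum_if_i\chi_i$, where the $f_i$ are the weights entering the stage. The $\chi_i$ are conditionally independent and centered, with second moments at most $C(2\delta)^{2t}$. The conditional variance of the change is therefore at most $C(2\delta)^{2t}E/m$, where $E=\frac1m\sum_i\|f_i\|^2$.

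The quantity $E$ is at most $2$ before any pooling or multiplication. Its expectation does not increase in Line 2, and it at most triples when Line 3 adds trajectories. The weights sum to zero in every pooling round, so Lemma 2 gives $\mathbb EE\le C(\zeta/2)^{j+k-t}$. Since $(2\delta)^2\le\zeta/2$, summing the martingale variances yields

$$\operatorname{Var}Z_{j,k}\le C(j+k+4)(\zeta/2)^{j+k}/m\le C\zeta^{j+k}/m.$$

Adding $\|d_{j,k}\|^2$ gives the second moment. □

### C.4 Proof of Theorem 4

**Part 1.** We have $\mathbb E[\Psi_jR'_u]=0$ and $\Pr(H>u)=\beta^u$, so (3) gives unbiasedness. The expected cost is $2b\bar h=\mathcal O(h)$. Since $\mathbb EH^2\le2\bar h^2$, Lemma 1 bounds the second moment by $800b^3\bar h^2=\mathcal O(\tau h^2)$.

**Part 2.** If $M>\bar h$, Part 1 applies and its cost is also at most $2bM$. Suppose that $M\le\bar h$. Summation by parts gives

$$\mathbb ET_M=\sum_{k<M}\sum_{j\ge0}\beta^k\Big(\sum_{i\ge j}w_i\Big)d_{j,k}.$$

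The inner sum equals $\bar h\beta^j$ for $j\le M$ and always lies in $[0,\bar h]$. Hence $|e_{j,k}|\le\bar h$, and $e_{j,k}=0$ when $j+k<M$.

By (2) and Lemma 3, the $L^2$ norms of the correction terms sum to at most $C\bar h\sum_\ell(\ell+1)(2\zeta)^{\ell/2}\le C\bar h$. We may therefore take expectations termwise, and (3) gives unbiasedness. Also $w_j\le1/(1-\beta^M)\le1+\bar h/M\le2\bar h/M$. Lemma 1 with $H=3M$ then gives $\mathbb E\|T_M\|^2\le C\bar h^2$. The second moment of (5) is thus $\mathcal O(b^3\bar h^2)$. Since $2^M\ge m^2$, its expected cost is at most

$$6Mb+3mb\sum_{\ell\ge M}(\ell+1)^22^{-\ell}=\mathcal O(Mb)=\mathcal O(\min\{h,\tau\log S\}).$$

**Part 3.** Unbiasedness follows from (3) in the same way. The expected cost is at most $3mbp\sum_\ell(\ell+1)^22^{-\ell}=n$. Let $\ell=j+k$.

If $p2^{-\ell}\ge1$, the replicated $Z_{j,k}$ has variance at most $C(2\zeta)^\ell/(pm)$. Otherwise its variance is at most $C(2\zeta)^\ell/p$, and $n\ge\tau S^{1+c}$ implies $m\le Cp^{1/c}\le C2^{\ell/c}$. By the choice of $\zeta$, both bounds are at most $C2^{-\ell}/(pm)$. The total variance is at most $Cb^3\bar h^2/(pm)=\mathcal O_c(\tau^2h^2/n)$. □

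## D Proofs of Section 4

### D.1 Common features of the hard instances

Let $q=6/\tau$. The actions are $0,\pm1$, and in every state

$$\pi^\theta(0)=1-q,\qquad\pi^\theta(\pm1)=\tfrac q2\big(1\pm\tanh(\theta/\sqrt q)\big).$$

We estimate the gradient at $\theta=0$, where $\psi=a/\sqrt q$ and $\mathbb E\psi^2=1$. Action $0$ leaves the state unchanged. We call the other transitions *moves*. The number $N'$ of sampled moves satisfies $\mathbb EN'=q\,\mathbb EN\le qn$.

In each instance below, a move with a uniform sign redraws the state from a fixed law with probability at least $1/4$. The mixing condition follows, since $(1-q/4)^\tau\le e^{-3/2}<1/4$.

The reward is a coordinate $y$ of the state. We reveal its new value immediately after each move, which can only help the estimator. The times between moves are geometric and independent of their outcomes. If $y^{(i)}$ is the reward after $i$ moves of a trajectory, then

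$$J=h(1-\omega)\sum_{i\ge0}\omega^i\,\mathbb Ey^{(i)},\qquad\omega=\frac{q\gamma}{1-\gamma+q\gamma}.\tag{9}$$

Here $1/(1-\omega)=1+q\gamma h\ge1+5h/\tau$, so $\omega\ge5/6$. We will use that a sign with mean $x$ has Kullback–Leibler (KL) divergence at most $x^2$ from a uniform sign.

### D.2 Proof of Theorem 5

The states are $(z,y)\in\{\pm1\}^2$. Initially $y=1$ and $z$ is uniform. Fix $\xi,\lambda\in[0,1/2]$. A move with action $a$ draws the new $y$ with mean $\xi z$. Independently, it keeps $z$ with probability $\lambda$ and otherwise replaces it by $a$. The new state is thus redrawn uniformly with probability $(1-\xi)(1-\lambda)\ge1/4$.

After $i$ moves, $z$ has mean $(1-\lambda)\sum_{k<i}\lambda^k\tanh(\theta/\sqrt q)$. By (9),

$$\nabla J=\xi\,hq^{-1/2}(1-\lambda)\sum_{k\ge0}\lambda^k\omega^{k+2}.\tag{10}$$

Let $\mathbb P_\xi$ be the law of the estimator's observations and private randomness. **Since the estimator is state-blind, $\mathbb P_0$ does not depend on $\lambda$.**

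Number all sampled moves $t=1,\dots,N'$, with actions $a_t$ and new rewards $y_t$. Let $a_{t,k}$ be the action taken $k+1$ moves before move $t$ in the same trajectory, or $0$ if there is none. Set

$$A_k=\sum_{t\le N'}y_ta_{t,k},\qquad\Sigma_\lambda=(1-\lambda)\sum_{k\ge0}\lambda^kA_k.$$

Under $\mathbb P_0$, each $y_t$ is a fresh uniform sign. So $A_k$ is a martingale sum, with $\mathbb E_0A_k^2\le qn$.

**Step 1: differentiation.** We claim that

$$\lim_{\xi\downarrow0}\frac{\mathbb E_\xi\widehat G-\mathbb E_0\widehat G}{\xi}=\mathbb E_0[\widehat G\,\Sigma_\lambda].\tag{11}$$

Let $z_t$ be the hidden bit just before move $t$. The likelihood ratio $\Lambda=d\mathbb P_\xi/d\mathbb P_0$ is the average of $\prod_t(1+\xi y_tz_t)$ over the hidden bits, with the actions and restarts held fixed. Hence $(\Lambda-1)/\xi\to\Sigma_\lambda$ uniformly on $\{N\le T\}$, for each $T$.

To control the complement, put $\varphi(x)=x\log x-x+1$. The chain rule for KL divergence gives $\mathbb E_0\varphi(\Lambda)\le\xi^2qn$. For $B>e$, we have $(x-1)^2\le2B\varphi(x)$ when $x\le B$, and $x\le\varphi(x)/(\log B-1)$ when $x>B$. Splitting according to $\Lambda\le B$ and applying Cauchy–Schwarz,

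$$\frac{\big|\mathbb E_0[\widehat G(\Lambda-1)\mathbf 1_{N>T}]\big|}{\xi}\le\sqrt{2Bqn\,\mathbb E_0[\widehat G^2\mathbf 1_{N>T}]}+\sqrt{\frac{qn\,\mathbb E_\xi\widehat G^2}{\log B-1}}.$$

The moments $\mathbb E_\xi\widehat G^2$ are bounded uniformly in $\xi$. Letting $\xi\to0$, then $T\to\infty$, then $B\to\infty$ proves (11).

**Step 2: every lag is forced.** By unbiasedness, (10) and (11) equate two power series in $\lambda$ on $[0,1/2]$. Their coefficients must agree:

$$\mathbb E_0[\widehat GA_k]=hq^{-1/2}\omega^{k+2}\qquad\text{for all }k\ge0.\tag{12}$$

**Step 3: the variance.** Let $X_t=\sum_k\omega^ka_{t,k}$ and $U=\sum_k\omega^kA_k=\sum_{t\le N'}y_tX_t$. We have $X_1=0$, and $X_{t+1}$ is either $\omega X_t+a_t$ or, after a restart, $0$. Given that move $t$ occurs, $a_t$ is a fresh uniform sign. Therefore

$$\mathbb E_0U^2=\mathbb E_0\sum_{t\le N'}X_t^2\le\mathbb E_0\sum_{t\le N'}(\omega X_t+a_t)^2\le\omega^2\,\mathbb E_0U^2+qn.$$

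These quantities are finite because $X_t$ is bounded. Thus $\mathbb E_0U^2\le qn/(1-\omega^2)$, while (12) gives $\mathbb E_0[\widehat GU]=hq^{-1/2}\omega^2/(1-\omega^2)$. Since $\mathbb E_0\widehat G=0$, Cauchy–Schwarz yields

$$v\ge\frac{h^2\omega^4}{q^2n(1-\omega^2)}\ge\Big(\frac56\Big)^4\frac{h^2\tau^2}{36n}\cdot\frac{5h}{2\tau}\ge\frac{\tau h^3}{30n}.$$

For (7), use the instances with $q=1$, which also lie in $\mathcal M(S,\tau)$. Then $\omega=\gamma$ and $\mathbb E_0A_{t-1}^2=\mathbb E_0\sum_i(H_i-t)_+$. Apply Cauchy–Schwarz to (12) with $k=t-1$. □

### D.3 Proof of Theorem 6

For the first bound, take the four-state instance with $\lambda=0$ and reveal the states. Compare $\xi=0$ with a small $\xi>0$. The gradients differ by $\xi hq^{-1/2}\omega^2$, and the KL divergence is at most $\xi^2qn$. Lemma 9 gives $v\ge h^2\omega^4/(8q^2n)\ge\tau^2h^2/(600n)$.

For the second bound, we hide a memory of $K$ actions behind random state labels.

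**Step 1: the instance.** Set

$$K=\Big\lfloor\min\Big\{\frac1{1-\omega},\frac c{10}\log_2S\Big\}\Big\rfloor,\qquad T=\max\{\lceil80qn\rceil,\,4\cdot16^K\},\qquad D=K4^KT.$$

A hidden state consists of a word $w$ of at most $K$ signs and a *tag* $u\in\{1,\dots,D\}$. Given a permutation $\Phi$ of these pairs, the observed state is $(\Phi(w,u),y)$. One extra state, with the empty word and reward $0$, is the initial state.

A move with action $a$ draws a uniform tag and a fair coin. On tails, the word is emptied. On heads, $a$ is appended and the last $K$ letters are kept. The new sign $y$ has mean $\xi f(w)$, evaluated at the new word. Here $f(w)$ is the sign of the sum of the letters if $w$ has length $K$, and $0$ otherwise. Tails redraws the state from a fixed law, as §D.1 requires.

Since $16^K\le S^{0.4c}$ and $qn\le6S^{1-c}$, the number of states is at most

$$2^{K+2}D\le4S^{0.4c}\max\{481S^{1-c},\,4S^{0.4c}\}.$$

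For $S\ge S_0(c)$, this is at most $S$ and $K\ge1$. For smaller $S$, the first bound already proves the claim.

We compare $\xi=0$, where the gradient vanishes, with $\xi=2^K/\sqrt T\le1/(2K)$. After $i\ge K$ moves, the word has length $K$ with probability $2^{-K}$. By (9), the second gradient is

$$\Delta=h\,\omega^K\xi\,2^{-K}q^{-1/2}\,\mathbb E|a_1+\dots+a_K|,$$

where the $a_i$ are independent uniform signs. We have $\omega^K\ge1/4$. The second and fourth moments of the sum show that the expectation is at least $\sqrt{K/3}$. Hence

$$\Delta^2\ge\frac{h^2K}{48\,qT}.\tag{13}$$

Draw $\Phi$ uniformly at random. The gradients do not depend on $\Phi$. So the two mixture laws of $\widehat G$ have means $0$ and $\Delta$, and variances at most $v$.

**Step 2: an enlarged record.** Draw the tags $u_1,\dots,u_T$ of the first $T$ moves in advance. Call an index *repeated* if its tag occurs at another index. Form a record, stopped after $N'\wedge T$ moves, that contains:

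- the estimator's observations and private randomness;
- all $T$ tags, disclosed at the start;
- the coin of move $t$, disclosed at that move, whenever $[t,t+K-1]$ contains a repeated index.

The estimator itself does not see the last two items.

The word after move $t$ is determined by the actions, the restarts and the last $K$ coins. The record therefore determines the word at every repeated index. A label $\Phi(w,u)$ equals an earlier label if both word and tag agree, and is otherwise uniform among unused labels. Tags agree only at repeated indices. So the conditional law of each label depends only on the record so far, and not on $\xi$ or on the undisclosed coins.

Consequently, the joint probability of the record and the undisclosed coins depends on $\xi$ and on these coins only through $\prod_t(1+\xi y_tf(w_t))$, where $w_t$ is the word after move $t$.

**Step 3: the divergence.** Call $t$ *clean* if no repeated index lies at distance less than $K$ from it. For clean $t\ge K$, none of the last $K$ coins is disclosed. Condition on the record just before $y_t$ and on all other coins. These $K$ coins enter at most $K$ factors of the product, so the probability that all are heads is at most

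$$2^{-K}\Big(\frac{1+\xi}{1-\xi}\Big)^K\le3\cdot2^{-K}.$$

The conditional mean of $y_t$ thus has modulus at most $3\xi2^{-K}$ at clean moves (it is zero for $t<K$). At other moves it has modulus at most $\xi$.

For $s,t\le T$, the tag $u_s$ is independent of the other tags and the event $\{N'\ge\min(s,t)\}$, taken jointly. The expected number of sampled moves in the record that are not clean is therefore at most

$$\sum_{|s-t|<K}\frac TD\Pr\big(N'\ge\min(s,t)\big)\le\frac{2KT}{D}\,qn=2\cdot4^{-K}qn.$$

By the chain rule, the KL divergence between the two laws of the record is at most $11\xi^24^{-K}qn=11qn/T$.

**Step 4: removing the cap.** Replacing $\widehat G$ by $0$ on $\{N'\ge T\}$ makes it a function of the record. By Markov's inequality, this changes each of its laws by at most $qn/T$ in total variation. The Hellinger distance between the two laws of $\widehat G$ is thus at most $(\sqrt{11}+2\sqrt2)\sqrt{qn/T}$. Its square is at most $40qn/T\le1/2$. Lemma 9 and (13) give

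$$v\ge\frac{h^2K}{48\cdot320\,q^2n}=\Omega_c\big(\tau h^2\min\{h,\tau\log S\}/n\big).\qquad\square$$

### D.4 Proofs of Corollaries 7 and 8

The upper bounds in Corollary 7 follow from Theorem 4 and replication. The lower bounds on $\mathcal V$, $\mathcal V_{\rm blind}$ and $\mathcal W_{\rm blind}$ follow from Theorems 5 and 6.

For $\mathcal W$, let $n=\sup\mathbb EN$. If $n\le\tau\sqrt S$, apply Theorem 6 with $c=1/2$. Otherwise, (10) with $\xi=1/2$ and $\lambda=0$ gives $\sup\mathbb E\|\widehat G\|^2\ge\|\nabla J\|^2=\Omega(\tau h^2)$. The product is then $\Omega(\tau^2h^2\sqrt S)$, which suffices.

For Corollary 8, we use [20, Proposition 1], based on [10]. After $I$ steps of size $\eta$ with unbiased gradients of second moment at most $\nu$, a uniformly chosen iterate satisfies $\mathbb E\|\nabla J\|^2\le\Delta_0/(\eta I)+L\nu\eta/2$. Our choices make each term at most $\epsilon^2/2$. Multiplying $I$ by the expected cost in Theorem 4 gives the claim. □

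## E Auxiliary Lemma

Let $d_H^2(P_0,P_1)=\int(\sqrt{dP_0}-\sqrt{dP_1})^2$ be the squared Hellinger distance. It is at most the KL divergence, and at most twice the total variation distance. The following inequality is standard.

**Lemma 9.** *Let $P_0,P_1$ be laws on $\mathbb R$ with means $0,\Delta$ and variances at most $v$. If $d_H^2(P_0,P_1)\le x\le1/2$, then $v\ge\Delta^2/(8x)$.*

*Proof.* Write $\Delta=\int(z-\Delta/2)\,(dP_1-dP_0)$ and factor the difference of densities through their square roots. Cauchy–Schwarz gives

$$\Delta^2\le2x\int(z-\Delta/2)^2\,(dP_0+dP_1)\le x(4v+\Delta^2).$$

Since $x\le1/2$, the claim follows. □
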